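# What Is the Link Worth? Optimal Regret for Single Index Bandits with a Known Non-Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, the mean reward of an arm is a link function of one unknown projection of its features. An increasing link allows regret $\sqrt T$, whether or not the learner knows it. For an unknown non-monotone Lipschitz link, Dey, Bhore and Ghosh (2026) showed that the optimal rate is $T^{2/3}$. We ask what happens when the non-monotone link is revealed to the learner.

The problem becomes parametric, but its regret is not $\sqrt T$. For $K\gtrsim\log T$ Gaussian arms in dimension $d\ge2$, under the Stein signal condition of that paper, we prove that the minimax regret is
$$\tilde\Theta\left(\sqrt{dT\,\min\left\{K,\ (T/d)^{\frac{d-1}{7d-3}}\right\}}\right).$$
With many arms, the exponent of $T$ is $(4d-2)/(7d-3)$. It equals $6/11$ in the plane and increases to $4/7$. We also determine the rate for every Hölder smoothness between one and two, and extend the upper bound $d^{3/7}T^{4/7}$ beyond Gaussian arms. Without the signal condition, a known link can still force regret $T^{2/3}$.

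## 1 Introduction

A single index model describes a response by $y=f(x^\top\theta_*)+\eta$, with a direction $\theta_*\in\mathbb R^d$ and a link $f:\mathbb R\to\mathbb R$. In the bandit version, the learner sees $K$ random feature vectors per round, selects one, and observes its response.

A known increasing link gives the generalized linear bandit, where regret $\tilde O(\sqrt T)$ is classical (Filippi et al., 2010). Kang et al. (2025) obtained the same dependence on $T$ for an unknown increasing link, and $\tilde O(T^{3/4})$ without monotonicity. Dey, Bhore and Ghosh (2026) improved the latter to $\tilde O(d^2T^{2/3})$ when the Stein signal $\mu^*=\mathbb Ef'(X^\top\theta_*)$ is at least inverse polylogarithmic. They also proved a lower bound of order $T^{2/3}$.

That lower bound has $d=1$, and all of its difficulty comes from hiding a bump in $f$. It says nothing about a learner who knows the response curve, as in a dosing problem with a calibrated curve and unknown potencies. Such a learner has only $d-1$ parameters to estimate, so one might expect $\sqrt T$. This leads to our question:

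> *How much of the $T^{2/3}$ regret remains when the link is known?*

The best earlier upper bounds we know for this problem are $\mathrm{poly}(d)\,T^{2/3}$, obtained by ignoring the link, and $\sqrt{KdT}$, obtained from Exp4 (Auer et al., 2002). With the $K\approx T^{1/3}$ arms of the lower bound above, both have exponent $2/3$. The table gives the answer for fixed $d\ge2$ and many Gaussian arms, up to logarithms.

| Link | Known | Unknown |
|---|---|---|
| Increasing | $T^{1/2}$ | $T^{1/2}$ |
| Non-monotone | $T^{(4d-2)/(7d-3)}$ **(this paper)** | $T^{2/3}$ |

### 1.1 Summary of contributions

*Improved regret.* We give an algorithm that attains the rate in the abstract (Theorem 1). The theorem covers smoothness $\beta\in[1,2]$. With many arms, the parametric rate returns only at $\beta=2$. For Lipschitz links, a second algorithm attains $\tilde O(d^{3/7}T^{4/7})$ for a class of non-Gaussian arm distributions (Theorem 2).

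*Matching lower bound.* The Gaussian rate is optimal in $d$, $K$ and $T$ simultaneously, up to logarithms, whenever $K\gtrsim\log T$ (Theorem 3).

*Role of the signal.* If $\mu^*$ is only required to be positive, a known link can force regret $\Omega(T^{2/3})$ already in dimension three (Proposition 4).

#### 1.1.1 Novelty and Technical Challenges

Knowing where the peaks of $f$ lie does not tell the learner which arms land on them. It can learn $\theta_*$ on a slope of $f$, at high regret per round. It can also search near the peaks, where regret is low but informative rewards are rare. Balancing these costs gives the exponent $4/7$.

In low dimension there is a further option. Arms that are almost parallel to the current estimate of $\theta_*$ have more predictable indices, so they hit a peak more often. These arms are scarce, and their scarcity puts $d$ into the exponent. The upper bound must exploit them for an arbitrary link. The lower bound must allow for them, and must also extract a factor $d$ against a learner who chooses adaptively among many arms.

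### 1.2 Notation

Throughout, $2\le d\le T$ and $K\ge2$. We write
$$n=T/d,\qquad L=\log(KT),\qquad W=2\sqrt L .$$
The standard Gaussian measure on $\mathbb R$ is $\gamma$, with density $\phi$ and upper tail $\bar\Phi$. Note that $\gamma(|z|>W)\le2(KT)^{-2}$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

## 2 Setup and Preliminaries

In round $t$ the learner sees independent arms $x_{t,1},\dots,x_{t,K}\sim N(0,I_d)$, drawn afresh each round. It selects one, called $x_t$, and receives $y_t=f(x_t^\top\theta_*)+\eta_t$. The noise is i.i.d., centred, $1$-sub-Gaussian and independent of the arms. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a f(x_{t,a}^\top\theta_*)-f(x_t^\top\theta_*)\Big).$$

*Normalization.* We take $\|\theta_*\|=1$, so that the index is standard Gaussian. Dey, Bhore and Ghosh normalize in $\ell_1$ and mention $\ell_2$ as the alternative.

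*Links.* For $\beta\in[1,2]$ and $\mu\in(0,1]$, let $\mathcal F_{\beta,\mu}$ consist of the continuously differentiable functions with
$$|f|\le1,\qquad|f'|\le1,\qquad|f'(z)-f'(z')|\le2|z-z'|^{\beta-1},\qquad\mu^*:=\mathbb Ef'(X^\top\theta_*)\ge\mu .$$
For $\beta=1$ the third condition is automatic, and this is the Lipschitz class.

*Minimax regret.* The policy may depend on $f$, so we study
$$\mathfrak R=\sup_{f\in\mathcal F_{\beta,\mu}}\ \inf_{\text{policy}}\ \sup_{\theta_*,\,\text{noise}}\mathbb ER_T .$$

### 2.1 The critical scales

Define
$$\kappa=\frac{(2-\beta)(d-1)}{(5\beta+2)d-(\beta+2)},\qquad k_*=n^\kappa,\qquad\bar k=\min\{K,k_*\},$$
$$\varepsilon_*=\sqrt{k_*/n},\qquad w_*=\varepsilon_*^{1/\beta},\qquad\delta_*=(k_*n)^{-1/4}.$$
The hardest peaks will have height about $\varepsilon_*$ and width about $w_*$. Pure exploration should stop at accuracy $\delta_*$, and $k_*$ acts as an effective number of arms. Substitution gives
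$$\frac d{\delta_*^2}=T\varepsilon_*=\sqrt{k_*dT},\qquad\Big(\frac{\delta_*}{w_*}\Big)^{1-1/d}=k_*,\qquad\delta_*^2\le w_*\le\delta_*\le1.\tag{1}$$

## 3 Algorithm

### 3.1 Overview

If $K\le\max\{k_*,2L\}$, run Exp4 as in Lemma 5. Otherwise set $\delta_0=\delta_*/(2W)$ and $w=w_*/(2W)$, and run the following phases until round $T$.

**Phase 1 (Parameter Estimation).** Select uniformly random arms for $T_0=\lceil CdL/(\mu\delta_0)^2\rceil$ rounds. Let $e$ be the unit vector in the direction of $\sum_t y_tx_t$, and set $\delta=\delta_0$.

**Phase 2 (Refinement).** While $\delta>w$, run an epoch in which every arm is selected by Algorithm 1. Let $\mathsf{Cap}$ be the set of unit vectors within distance $\delta$ of $e$. Let $\ell(\theta)=\sum(y_t-f(x_t^\top\theta))^2$, summed over the current epoch. With $\Lambda=CdL$, maintain
$$\mathcal C=\Big\{\theta\in\mathsf{Cap}:\ \ell(\theta)\le\min_{\mathsf{Cap}}\ell+\Lambda\Big\}.$$
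End the epoch when $\mathcal C$ has diameter at most $\delta/2$. Replace $e$ by a point of $\mathcal C$ and halve $\delta$.

**Phase 3 (Commitment).** Select the arm maximizing $f(x^\top e)$.

Algorithm 1 uses the parameters
$$\lambda=(w/\delta)^{1/d},\qquad s=\lambda\delta,\qquad k=s/w=\lambda^{1-d}.$$
By (1), they satisfy
$$w\le s\le\delta\le\tfrac14,\qquad1/\lambda\le k\le k_*,\qquad2W\delta\le\lambda.\tag{2}$$

Fix a *top set* $A\subset\mathbb R$ with $\gamma(A)=L/K\le1/2$ and $\inf_Af\ge\sup_{A^c}f$. One exists because $\gamma$ has no atoms. Cover $[-W,W]$ by disjoint bins $J\subset[-2W,2W]$ of length $s$, and put
$$U_J=\sup_Jf,\qquad\alpha_J=\frac1{4L}\min\Big\{1,\frac{k\,\gamma(A\cap J)}{\gamma(J)}\Big\}.$$

> **Algorithm 1 (one round of an epoch).** Let $x_a^\perp$ be the component of arm $x_a$ orthogonal to $e$.
>
> 1. Using independent standard Gaussians $G_a,G_a'$, give each arm a coarse label $u_a=\sqrt{1-\delta^2}\,x_a^\top e+\delta G_a$ and a fine label $u_a'=\sqrt{1-s^2}\,x_a^\top e+sG_a'$.
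> 2. Let $\hat a$ maximize $f(u_a)$. Break ties in favour of labels in $A$, then by index.
> 3. If $u_a'$ lies in a bin $J$, *mark* arm $a$ independently with probability $\alpha_J\exp\big(-(\lambda^{-2}-1)\|x_a^\perp\|^2/2\big)$.
> 4. Toss a fair coin. Suppose it shows heads, exactly one arm $a$ is marked, and its bin satisfies $U_J\ge\max_{b\ne a}f(u_b)$. Then select $a$ and call the round a *probe in $J$*. Otherwise select $\hat a$.

***Connection to ZoomSIB-UCB.*** Phase 1 is the normalized Stein step of Dey, Bhore and Ghosh. They continue it until the index error is below the bin width, and then freeze the direction. We stop earlier and let low-regret rounds finish the estimation.

***Connection to the information ratio.*** We bound the regret of a round by the square root of the information it provides, in the spirit of Russo and Van Roy (2016). Marking is rejection sampling: a marked arm has $x_a^\perp\sim N(0,\lambda^2I_{d-1})$. The probes improve the ratio from $\delta/w$ to $(\delta/w)^{1-1/d}$.

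## 4 Regret Analysis

**Theorem 1 (Main Regret Bound).** *For every $f\in\mathcal F_{\beta,\mu}$ and every unit vector $\theta_*$, the algorithm satisfies*
$$\mathbb ER_T\le C\mu^{-2}L^2\sqrt{\bar k\,dT}.$$

**Remark (The value of the link).** For $\beta=1$ and inverse polylogarithmic $\mu$, the bound is $\tilde O(d^{3/7}T^{4/7})$ for every $K$. In fixed dimension, knowing the link therefore improves on $T^{2/3}$ by a factor of at least $T^{2/21}$, up to logarithms.

The exponent $4/7$ does not require Gaussian arms.

**Theorem 2 (Other arm distributions).** *Let the arms have a known, positive, continuously differentiable density $p$. Assume that:*

- *$\mathbb E(\partial_j\log p(X))^2\le M$ for each coordinate $j$;*
- *$\mathbb P(|X^\top v|>t)\le2e^{-t^2/2}$ for every unit vector $v$ and every $t>0$;*
- *the density $p_*$ of $X^\top\theta_*$ satisfies $|(\log p_*)'(z)|\le M(1+|z|)$.*

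*Let $f\in\mathcal F_{1,\mu}$ be known, with $\mu^*$ computed under $p$. Then there is a policy with $\mathbb ER_T\le C_M\mu^{-2}L^3d^{3/7}T^{4/7}$.*

### 4.1 Proof Sketch

Phases 1 and 3 cost about $d/\delta_*^2$ and $T\varepsilon_*$.

In Phase 2, the coarse labels have the same joint law as the true indices. The optimal expected reward is therefore $\mathbb Ef(u_{\hat a})$, and regret arises only from variation of $f$ near the selected label. That same variation distinguishes $\theta_*$ from other directions. Greedy rounds detect variation at scales between $s$ and $\delta$, and probes detect it between $w$ and $s$. Variation below scale $w$ costs at most $w^\beta$ per round.

Thus Phase 2 costs $\tilde O(Tw^\beta+\sqrt{k_*dT})$, and (1) balances all the terms. Appendix B gives the details.

## 5 Minimax Lower Bound

**Theorem 3 (Minimax Lower Bound).** *There are absolute constants $B,c>0$ with the following property. If $T\ge B$, $K\ge B\log T$ and $\beta\in[1,2]$, there is a link $f\in\mathcal F_{\beta,1/20}$ such that, under $N(0,1)$ noise, every policy that knows $f$ has*
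$$\sup_{\|\theta_*\|=1}\mathbb ER_T\ge cL^{-2}\sqrt{\bar k\,dT}.$$

Together with Theorem 1, this gives
$$\mathfrak R=\tilde\Theta\Big(\sqrt{dT\min\{K,(T/d)^\kappa\}}\Big)$$
for these $K,T$ and any $1/\mathrm{polylog}(T)\le\mu\le1/20$. For $\beta=1$ and $d\ge\log T$, the rate simplifies to $\min\{\sqrt{KdT},\,d^{3/7}T^{4/7}\}$.

**Remark (Unknown links).** Theorem 3 also applies when $f$ is unknown. Under our normalization, regret $\tilde O(T^{2/3})$ is therefore impossible with many arms once $d$ exceeds $T^{2/9}$ by a polynomial factor, even with a constant signal.

The next result shows that the improvement over $T^{2/3}$ needs a quantitative signal.

**Proposition 4.** *Let $d\ge3$ and $K\ge T^{1/3}$, with $T$ sufficiently large. There is a smooth link with $|f|,|f'|\le1$ and $\mu^*>0$ for which, under $N(0,1)$ noise, every policy that knows $f$ has worst-case regret at least $cT^{2/3}$.*

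### 5.1 Proof Sketch

**Step 1: A ramp and a comb.** We borrow the ramp with bumps from Dey, Bhore and Ghosh. Here the bumps form a periodic comb of Gaussian mass about $1/K$, and the whole link is public. The direction is random within distance about $\delta_*$ of a known vector.

**Step 2: The ramp is expensive.** Its squared slope is at most a constant times its depth. A learner with low regret therefore gains little information from it.

**Step 3: The comb is hard to hit.** A learner whose rewards do not depend on $\theta_*$ hits the comb at rate $O(1/\bar k)$. Any $q\approx d/L$ arms are well conditioned, so a much higher rate has probability exponentially small in $q$. Stopping when this quota of hits is exceeded leaves too little information to make that event likely. Appendix D gives the details.

## 6 Conclusion and Open Problems

Revealing a non-monotone Lipschitz link removes only part of the gap between $T^{2/3}$ and $\sqrt T$, and the remaining part depends on the dimension.

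Three questions are left open. Our algorithms search over directions and are not polynomial-time in $d$, so the best efficient rate may be different. We have not optimized the dependence on a polynomially small $\mu^*$. Finally, our hard link depends on $(d,K,T)$, as is usual for minimax bounds, and it would be useful to characterize the regret of each fixed link.

## A Other Related Work

**Known links.** The closest work is Rajaraman et al. (2023). Their actions fill the unit ball, and their links are increasing in $z$ or in $|z|$. They find a burn-in cost followed by a parametric rate. Here the learner must select among random arms, and the link may have narrow interior peaks.

**Unknown links.** Recent work treats low-rank parameters (Liu et al., 2026), several indices (Dey, Danait, Bhore and Ghosh, 2026), and models with one covariate vector per round (Ma and Cai, 2025; Arya and Ong, 2026).

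**Lower bounds.** Informative but costly actions also drive the sparse linear bandit bound of Hao et al. (2020). Our final change of measure is Fano's inequality with a reference measure, as presented by Gerchinovitz et al. (2020). The exponent $4/7$ has appeared in a different problem, partial monitoring (Lattimore, 2022).

## B Proof of Theorem 1

### B.1 Few arms

**Lemma 5.** *Suppose each round supplies a list of $m$ of its arms, formed without using the learner's selections or rewards. Then Exp4 has expected regret at most $CL\sqrt{mdT}$ against the best listed arms. This also holds under the assumptions of Theorem 2.*

*Proof.* For rewards in $[0,1]$, $m$ actions and $N$ experts including the uniform one, Exp4 has expected regret at most $3\sqrt{mT\log N}$ (Auer et al., 2002, Theorem 7.1).

Use one expert for each $\theta$ in a $(TK\sqrt d)^{-1}$-net of the sphere, selecting the listed arm that maximizes $f(x^\top\theta)$. Then $\log N\le CdL$. Since $\mathbb E\max_a\|x_a\|\le CK\sqrt d$, the expert nearest to $\theta_*$ loses at most $C/T$ per round in expectation. Finally, clip rewards to $[-1-W,1+W]$ and rescale. Clipping changes their means by at most $C/T$. ∎

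This proves Theorem 1 when $K\le\max\{k_*,2L\}$. From now on, assume $K$ is larger.

### B.2 Local variance and information

Fix an epoch with $\theta_*\in\mathsf{Cap}$. Call $\theta\in\mathsf{Cap}$ *far* if $\|\theta-\theta_*\|>\delta/4$, and write $\Delta_\theta(x)=f(x^\top\theta)-f(x^\top\theta_*)$.

For $r\in\{1,\lambda\}$, let $Q_{u,r}$ be the law of
$$X=\big(\sqrt{1-r^2\delta^2}\,u+r\delta G\big)e+rG^\perp,$$
where $G$ and $G^\perp$ are independent standard Gaussians on $\mathbb R$ and $e^\perp$. Let $m_r(u)$ and $V_r(u)$ be the mean and variance of $f(X^\top\theta_*)$ under this law.

**Lemma 6.**

*(a) For far $\theta$ and every $u$, $\ \mathbb E_{Q_{u,r}}\Delta_\theta^2\ge V_r(u)/256$.*

*(b) For $|u|\le2W$,*
$$\int_{u-2r\delta}^{u+2r\delta}(f(z)-m_r(u))^2\,dz\le Cr\delta\,V_r(u).$$

*Proof.* Let $\Psi$ be the linear map that fixes $e$ and multiplies $e^\perp$ by $1/\delta$. The centred part of $X^\top\theta$ is $r\delta\langle Ge+G^\perp,\Psi\theta\rangle$. Also, $1\le\|\Psi\theta\|\le\sqrt2$ on $\mathsf{Cap}$.

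(a) The parallelogram spanned by $\theta,\theta_*$ has area at least $\|\theta-\theta_*\|/2\ge\delta/8$. The map $\Psi$ multiplies areas by at least $1/\delta$. Hence the correlation $\rho$ of $X^\top\theta$ and $X^\top\theta_*$ satisfies $1-\rho^2\ge1/256$.

Gebelein's inequality (1941) states that square-integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$. Writing $V=V_r(u)$ and $V'=\operatorname{Var}f(X^\top\theta)$, we obtain
$$\mathbb E\Delta_\theta^2\ge V+V'-2|\rho|\sqrt{VV'}\ge(1-\rho^2)V.$$

(b) The standard deviation of $X^\top\theta_*$ lies in $[r\delta,\sqrt2r\delta]$. Since $e^\top\theta_*\ge1-\delta^2/2$, its mean differs from $u$ by at most $\frac32|u|\delta^2$. By (2), this is at most $\frac32r\delta$. Its density is therefore at least $c/(r\delta)$ on the interval of integration. ∎

Let $f_t(z)$ be the average of $f$ over $[z-t,z+t]$. The linear term of Taylor's formula averages to zero, so $|f-f_w|\le w^\beta$. Put $\Gamma=|f_w-f_s|$.

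Lemma 6(b) with $r=1$ and Jensen's inequality give $|f_s(u)-m_1(u)|^2\le C(\delta/s)V_1(u)\le CkV_1(u)$. Thus, for $|u|\le W$,
$$\mathbb E_{Q_{u,1}}|f(u)-f(X^\top\theta_*)|\le w^\beta+\Gamma(u)+C\sqrt{kV_1(u)}.\tag{3}$$

Next let $u'\in J$ and $t\in\{w,s\}$. The same argument with $r=\lambda$ gives
$$\sup_J(f_t-m_\lambda(u'))^2\le CkV_\lambda(u'),\qquad\int_J(f_t-m_\lambda(u'))^2\,dz\le CsV_\lambda(u').$$
The density $\phi$ varies by a bounded factor on $J$, because $2Ws\le1$. Consequently,
$$\mathbb E_{Q_{u',\lambda}}|U_J-f(X^\top\theta_*)|\le w^\beta+C\sqrt{kV_\lambda(u')},\tag{4}$$
$$\int_{A\cap J}\Gamma^2\,d\gamma\le C\min\{k\gamma(A\cap J),\gamma(J)\}\,\inf_JV_\lambda.\tag{5}$$

### B.3 Regret in one round

**Lemma 7.** *There is a number $\mathcal V\le2$, constant during the epoch, with two properties.*

*(a) For every far $\theta$, $\ I(\theta):=\mathbb E\Delta_\theta(x_t)^2\ge c\mathcal V$.*

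*(b) The expected regret of a round is at most $2w^\beta+C/T+C\sqrt{kL\mathcal V}$.*

*Proof.* Given all coarse labels, arm $\hat a$ has law $Q_{u_{\hat a},1}$. The event that arm $a$ is probed depends on that arm only through its mark and its fine label. Given this event and $u_a'$, the arm therefore has law $Q_{u_a',\lambda}$. With $a$ denoting the probed arm, set
$$\mathcal V=\mathbb EV_1(u_{\hat a})+\mathbb E[V_\lambda(u_a');\text{probe}].$$
Part (a) follows by applying Lemma 6(a) on two disjoint events: the coin shows tails, or a probe occurs.

For (b), write $z_b=x_b^\top\theta_*$. Both $(z_b)$ and $(u_b)$ are i.i.d. standard Gaussian, so $\mathbb E\max_bf(z_b)=\mathbb Ef(u_{\hat a})$. If an arm other than $\hat a$ is probed, then $f(u_{\hat a})\le U_J$. The expected regret is therefore at most
$$\mathbb E|f(u_{\hat a})-f(z_{\hat a})|+\mathbb E[|U_J-f(z_a)|;\text{probe}].$$
The event $u_{\hat a}\in A\cap[-W,W]$ fails with probability at most $C/T$. By (3), (4) and Cauchy–Schwarz, it remains to prove
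$$\sum_J\mathbb E[\Gamma(u_{\hat a})^2;\,u_{\hat a}\in A\cap J]\le CkL\mathcal V.\tag{6}$$

A given arm is marked in $J$ with probability
$$p_J=\alpha_J\lambda^{d-1}\gamma(J)=\frac{\min\{k\gamma(A\cap J),\gamma(J)\}}{4kL}.$$
In particular, $\sum_Jp_J\le1/(4K)$.

Consider a bin with $\gamma(A\cap J)>0$, and let $F_J=\gamma(f\le U_J)$. The definition of $A$ gives $F_J\ge1/2$. Independence of the arms yields
$$\mathbb P(\text{probe in }J)\ge\tfrac12Kp_J\Big(F_J-\frac1{4K}\Big)^{K-1}\ge\tfrac14Kp_JF_J^{K-1}.$$
On $J$, the density of $u_{\hat a}$ is at most $KF_J^{K-1}\phi$. By (5), the term for $J$ in (6) is at most
$$CkL\,Kp_JF_J^{K-1}\inf_JV_\lambda\le CkL\,\mathbb E[V_\lambda(u_a');\text{probe in }J].$$
Summing over bins proves (6). ∎

### B.4 Length of an epoch

**Lemma 8.** *Condition on the start of an epoch with $\theta_*\in\mathsf{Cap}$. With probability at least $1-2/T$, the vector $\theta_*$ stays in $\mathcal C$ and the epoch's length $N$ satisfies $N\mathcal V\le CdL$.*

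*Proof.* Extend the epoch to $T$ i.i.d. rounds for the analysis. After $i$ rounds, $\ell(\theta)-\ell(\theta_*)=\sum_{t\le i}(\Delta_\theta(x_t)^2-2\eta_t\Delta_\theta(x_t))$. Since $|\Delta_\theta|\le2$,
$$\mathbb Ee^{-(\Delta_\theta^2-2\eta\Delta_\theta)/4}\le\mathbb Ee^{-\Delta_\theta^2/8}\le e^{-I(\theta)/16}.$$
Hence $\ell(\theta)-\ell(\theta_*)-iI(\theta)/4\ge-4x$ with probability at least $1-e^{-x}$, for any $x>0$.

The left side is Lipschitz in $\theta$, with constant at most $\sum_{t,a}(4+2|\eta_t|)\|x_{t,a}\|+TK\sqrt d$. By Markov's inequality, this is at most $7T^2K\sqrt d$ with probability at least $1-1/T$. Take a union bound over $i\le T$ and a net of mesh $(7T^2K\sqrt d)^{-1}$, which has at most $e^{CdL}$ points. With probability at least $1-2/T$,
$$\ell(\theta)-\ell(\theta_*)\ge iI(\theta)/4-\Lambda\qquad\text{for all }\theta\text{ and }i.$$

On this event $\theta_*\in\mathcal C$, and every $\theta\in\mathcal C$ has $iI(\theta)\le8\Lambda$. If $N\ge2$, then $\mathcal C$ has diameter above $\delta/2$ after $N-1$ rounds, so it contains a far point. Lemma 7(a) gives $c(N-1)\mathcal V\le8\Lambda$. The case $N=1$ is immediate. ∎

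### B.5 Combining the phases

*Phase 1.* Stein's identity gives $\mathbb E[y_tx_t]=\mu^*\theta_*$. Each coordinate of $y_tx_t$ has bounded sub-exponential norm. By Bernstein's inequality, the empirical mean has error at most $C\sqrt{dL/T_0}\le\mu\delta_0/2$ with probability at least $1-1/T$. In that case $\|e-\theta_*\|\le\delta_0$. This phase costs at most $2T_0\le C\mu^{-2}L^2d/\delta_*^2$.

*Phase 2.* There are at most $CL$ epochs, so all failure events together contribute $O(L)$ to the expected regret. Outside these events, $\theta_*$ lies in every cap. By Lemmas 7 and 8, the conditional expected regrets of epochs with lengths $N_j$ sum to at most
$$2Tw^\beta+C+C\sum_j\sqrt{k_*L^2dN_j}\le2T\varepsilon_*+CL^{3/2}\sqrt{k_*dT}.$$

*Phase 3.* Now $\|e-\theta_*\|\le w$. Let $u=x_t^\top e$. By rotational invariance, the optimal expected reward is $\mathbb Ef(u)$. Given $u$, the true index is Gaussian, with mean within $|u|w^2/2$ of $u$ and standard deviation at most $w$. Taylor's formula and $\mathbb E|u|\le CW$ bound the regret per round by $CWw^2+2w^\beta\le C\varepsilon_*$.

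Adding the three bounds and applying (1) proves Theorem 1. ∎

## C Proof of Theorem 2

In this section, constants may depend on $M$. Put $r=n^{-2/7}/W$ and $w=n^{-3/7}/W$.

*Estimation.* Under uniform selection, $-y\nabla\log p(x)$ has mean $\mu^*\theta_*$, and each coordinate has second moment at most $2M$. Apply median-of-means to each coordinate and normalize. After $CdLW^2/(\mu r)^2$ rounds, this gives $\|e-\theta_*\|\le r/W$ with probability at least $1-1/T$. The cost is at most $C\mu^{-2}L^3dn^{4/7}$.

*The shortlist.* In each later round, rank the arms in decreasing order of
$$U_a=\max\{f(z):|z-x_a^\top e|\le2r\}.$$
For each $0\le j\le\lceil\log_2K\rceil$, sample $\lceil CL^2n^{1/7}\rceil$ arms with replacement from the first $\min\{2^j,K\}$. We claim that, with probability at least $1-C/T$, some sampled arm has mean reward within $w$ of the best.

Let $A_v=\{z:|z|\le W+2,\ f(z)\ge v\}$, and let $A_v^t$ be its closed $t$-neighbourhood. Choose a maximal $2w$-separated subset of $A_v$. The open intervals of radius $w$ around its points are disjoint, and the intervals of radius $5r$ cover $A_v^{3r}$. The density $p_*$ varies by a bounded factor on each of the latter. Writing $P_*$ for the law of the index, we get
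$$P_*(A_v^{3r})\le Cn^{1/7}P_*(A_v^w).$$

Let $N(E)$ count the arms whose true index lies in $E$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a nested family of sets $E$, they give
$$N(E)\le2KP_*(E)+CL,\qquad KP_*(E)\le2N(E)+CL$$
simultaneously, with probability at least $1-1/T$. Applying them to both families, we obtain
$$N(A_v^{3r})\le Cn^{1/7}\big(N(A_v^w)+L\big)\qquad\text{for all }v.\tag{7}$$

With probability at least $1-C/T$, every arm also satisfies $|x_a^\top\theta_*|\le W$ and $|x_a^\top(e-\theta_*)|\le r$. Take $v=\max_af(x_a^\top\theta_*)$, so that $N(A_v^w)\ge1$. The arms with $U_a\ge v$ form an initial segment of the ranking, and their indices lie in $A_v^{3r}$. Every arm with index in $A_v^w$ belongs to this segment and is $w$-optimal.

By (7), such arms make up a fraction at least $c/(Ln^{1/7})$ of the segment. One of the sampled ranges contains the segment and is at most twice as long. This proves the claim.

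*Selection.* Apply Lemma 5 to these lists, which have size at most $CL^3n^{1/7}$. The additional regret is at most $Tw+C+CL^{5/2}\sqrt{n^{1/7}dT}$. Since $\sqrt{n^{1/7}dT}=dn^{4/7}=d^{3/7}T^{4/7}$, the theorem follows. ∎

## D Proof of Theorem 3

Let $B$ be a sufficiently large absolute constant. The constants $C$ below do not depend on $B$.

### D.1 The Hard Instance

Set
$$\delta=\frac{\delta_*}{B^3L},\qquad w=\frac{w_*}{B^5L},\qquad\varepsilon=\frac{\sqrt{\bar k/n}}{B^{11}L^2},\qquad m=\min\Big\{\frac K2,\frac\delta w\Big\},\qquad h=mw.$$
From (1) and $K\ge B$,
$$\varepsilon\le w^\beta/B,\qquad4W\delta^2\le w,\qquad h\le\delta,\qquad m\ge\tfrac12\max\{B,\bar k\}.\tag{8}$$

**The link.** Define $b\in[0,W]$ by $\bar\Phi(b)=m/K$. Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that is supported on $[0,1]$ and equals one on $[1/3,2/3]$. Put
$$\psi(z)=\sum_{j\ge0}\psi_0\Big(\frac{z-b-jh}w\Big),\qquad\mathcal S=\bigcup_{j\ge0}[b+jh,\,b+jh+w].$$
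Let $g(z)=-\frac12\sin^2z$ on $[-\pi/2,0]$, extended by $-\frac12$ to the left and by $0$ to the right. The link is $f=g+\varepsilon\psi$.

We have $0\le g'\le1/2$, the function $g'$ is $1$-Lipschitz, and $\int g'd\gamma\ge\phi(\pi/2)/2>0.058$. By (8), the supremum and the $(\beta-1)$-Hölder constant of $\varepsilon\psi'$ are both at most $C/B$. Hence $f\in\mathcal F_{\beta,1/20}$.

**The optimal reward.** On $[0,\infty)$, the density $\phi$ decreases and satisfies $\phi(z)\le(1+z)\bar\Phi(z)$. Therefore
$$\gamma(\mathcal S)\le w\phi(b)+\frac{\bar\Phi(b)}m\le\frac2K,\qquad\gamma(\psi=1)\ge\frac{\bar\Phi(b+w/3)}{3m}\ge\frac1{6K}.\tag{9}$$
So some arm has $\psi=1$ with probability at least $1/7$. All indices are negative with probability $2^{-K}$. The assumption $K\ge B\log T$ gives $\varepsilon\ge e^{-K/B}/(4K^{13})\ge56\cdot2^{-K}$. For every direction, it follows that
$$\mathbb E\max_af(x_a^\top\theta_*)\ge\varepsilon/8.\tag{10}$$

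**The prior.** Let $D=d-1$, and write arms as $x=(u,\xi)\in\mathbb R\times\mathbb R^D$. Draw $v\sim N(0,\delta^2I_D/D)$ conditioned on $\|v\|\le2\delta$, an event of probability at least $3/4$. Set
$$\theta_v=(\sqrt{1-\|v\|^2},\,v),\qquad z_t=x_t^\top\theta_v.$$

Fix a policy. Let $P_v$ be the resulting law under $\theta_v$. Let $P_0$ be the law when the same policy instead receives rewards $g(u_t)+\eta_t$. Write $\bar P$ and $\bar P_0$ for the corresponding joint laws with $v$, and $\bar{\mathbb E}$ for expectation under $\bar P$. Under $\bar P_0$, the selected arms are independent of $v$.

### D.2 Hitting the comb

Put
$$\lambda=\tfrac12(w/\delta)^{1/d},\qquad\nu=(w/\delta)^{D/d}\le\frac1{Bk_*},\qquad p=\frac3m+6\nu.$$
Then $6/K\le p\le12/\max\{B,\bar k\}$.

Call an arm *narrow* if $\|\xi\|<\lambda\sqrt D$. Call round $t$ a *hit* if $x_t$ is not narrow and $z_t\in\mathcal S$.

**Lemma 9.** *For each $v$, the expected number of narrow arms offered in a round whose index lies in $\mathcal S$ is at most $Cp$.*

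*Proof.* The chi-square Chernoff bound gives $\mathbb P(\text{narrow})\le(2\lambda)^D=\nu$. Given $\xi$ with $|\xi^\top v|\le2\delta W$, the density of the index on $[-W,W]$ is at most $2e^{2\delta W^2}\phi\le C\phi$. The events $|\xi^\top v|>2\delta W$ and $|x^\top\theta_v|>W$ each have probability at most $2(KT)^{-2}$. By (9), the expected count is at most $C\nu+4/(KT^2)\le Cp$. ∎

Let $q=\max\{1,\lfloor D/(200L)\rfloor\}$, so that $q\ge d/(800L)$. Call the pool of all $KT$ arms *regular* if both of the following hold:

- Every arm has $|u|\le W$.
- For any $q$ non-narrow arms, the Gram matrix of their vectors $\xi$ is at least $\lambda^2DI_q$.

The second condition is automatic when $q=1$. For $q\ge2$, we use the following bound (Davidson and Szarek, 2001, Theorem II.13): a $D\times q$ standard Gaussian matrix has least singular value below $\sqrt D-\sqrt q-t$ with probability at most $e^{-t^2/2}$. Take $t=\sqrt D/4$. Since $\lambda\le1/2$ and $D\ge400L$, the second condition fails with probability at most $(KT)^qe^{-D/32}\le e^{-10L}$. Thus the pool is regular with probability at least $1-3/(KT)$.

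Set $H=q+\lceil\sqrt B\,Tp\rceil$. Then $H/T\le2/B+1/\log B+12/\sqrt B$. Let $\mathcal E$ be the event that the pool is regular and at least $H$ hits occur.

**Lemma 10.** $\bar P_0(\mathcal E)\le B^{-q/4}$.

*Proof.* Condition on a regular pool and on all the selections. By (8), $|z_t-u_t-\xi_t^\top v|\le4W\delta^2\le w$. A hit therefore implies
$$u_t+\xi_t^\top v\in\mathcal S':=[b-w,\,b+2w]+h\mathbb Z.\tag{11}$$
We bound the probability that (11) holds for $H$ selected non-narrow arms. At the price of a factor $4/3$, we may use the unconditioned Gaussian law of $v$.

A Gaussian with any mean and standard deviation $\lambda\delta$ lands in $\mathcal S'$ with probability at most
$$3w\Big(\frac1h+\frac1{\lambda\delta}\Big)=p.$$
This holds because the sum of a unimodal density over a lattice of spacing $h$ is at most $1/h$ plus its maximum.

For any $q$ selected non-narrow arms, the variables in (11) have covariance at least $\lambda^2\delta^2I_q$. We may thus write them as a Gaussian vector plus independent $N(0,\lambda^2\delta^2)$ coordinates. So all $q$ satisfy (11) with probability at most $p^q$. Markov's inequality for the number of such $q$-subsets gives
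$$\bar P_0(\mathcal E)\le\frac43\cdot\frac{\binom Tqp^q}{\binom Hq}\le\frac43\Big(\frac{3Tp}H\Big)^q\le B^{-q/4}.\qquad∎$$

### D.3 KL Computation and the Contradiction

Suppose that $\bar{\mathbb E}R_T\le\varepsilon T/16$. By (10),
$$\bar{\mathbb E}\sum_t\big(\varepsilon\psi(z_t)-|g(z_t)|\big)\ge\varepsilon T/16.$$
Since $0\le\psi\le\mathbf 1_{\mathcal S}$, this implies
$$\bar{\mathbb E}\sum_t|g(z_t)|\le\varepsilon T,\qquad\bar{\mathbb E}\,\#\{t:z_t\in\mathcal S\}\ge T/16.\tag{12}$$
Lemma 9 then gives
$$\bar P(\mathcal E)\ge\frac1{16}-Cp-\frac HT-\frac3{KT}\ge\frac1{32}.$$

Let $\tau$ be the time of the $H$-th hit, or $T$ if there is none. Use the filtration that initially contains $v$, the pool and the policy's random seed, and then reveals the rewards. Then $\tau$ is a stopping time, and $\mathcal E$ is determined by time $\tau$.

Let $\mathrm{KL}$ be the divergence of $\bar P$ from $\bar P_0$ on the stopped history. The chain rule for Gaussian rewards and Lemma 9 give
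$$\mathrm{KL}=\tfrac12\bar{\mathbb E}\sum_{t\le\tau}(f(z_t)-g(u_t))^2\le\varepsilon^2(H+CpT)+\bar{\mathbb E}\sum_{t\le T}(g(z_t)-g(u_t))^2.$$

*The comb term.* We have $\varepsilon^2\le1/B$ and $\varepsilon^2Tp\le12d/(B^{22}L^4)$. So the first term is at most $Cq/B$.

*The ramp term.* The function $\sqrt{|g|}$ is $1$-Lipschitz. Hence
$$(g(z)-g(u))^2\le8|g(z)|(z-u)^2+2(z-u)^4.$$
For each offered arm, $x^\top\theta_v-u$ is centred Gaussian with standard deviation at most $3\delta$. Put $\zeta=3\delta W$. In a given round, all arms satisfy $|x^\top\theta_v-u|\le\zeta$ except with probability $2/(KT^2)$. By (12), the second term is at most
$$8\zeta^2\varepsilon T+2T\zeta^4+\frac1{KT}\le\frac{Cd}{B^6L}+\frac1B\le\frac{Cq}B.$$
Here we used $\delta_*^2\varepsilon_*T=d$ and $T\delta_*^4\le d$.

Thus $\mathrm{KL}\le q$ for large $B$. On the other hand, data processing and Lemma 10 give
$$\mathrm{KL}\ge\bar P(\mathcal E)\log\frac1{\bar P_0(\mathcal E)}-\log2\ge\frac{q\log B}{128}-\log2>q.$$
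This contradiction shows that $\bar{\mathbb E}R_T>\varepsilon T/16=\sqrt{\bar kdT}/(16B^{11}L^2)$. ∎

## E Proof of Proposition 4

Put $w=T^{-1/3}$ and $\varepsilon=w/B$, where $B$ is a large constant, and let $f(z)=\varepsilon\psi_0((z-1)/w)$. Then $|f|,|f'|\le1$ and $\mu^*=\int zf(z)\,d\gamma>0$. Since $K\ge1/w$, the optimal expected reward is at least $c_0\varepsilon$, where $c_0>0$ does not depend on $B$.

Draw $\theta$ uniformly from the sphere. For $d\ge3$ and $x\ne0$, the density of $x^\top\theta$ is symmetric and nonincreasing in $|z|$. It is therefore at most $1/2$ on $[1,\infty)$.

Let $N$ count the rounds with $x_t^\top\theta\in[1,1+w]$. When rewards are pure noise, the selections are independent of $\theta$, so $\mathbb EN\le Tw/2$. The divergence of this joint law from the true joint law is at most $\varepsilon^2Tw/4=1/(4B^2)$. By Pinsker's inequality, $\mathbb EN\le T(w/2+1/B)$ under the true law.

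The Bayes regret is thus at least $\varepsilon T(c_0-w/2-1/B)$. For large $B$ and $T$, this is at least $cT^{2/3}$. ∎
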